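# The Limits of Parameter-Free Online Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization over a domain accessed only through linear optimization, when the gradient bounds $G_1,\dots,G_T$ vary and are unknown in advance. Wang, Wan, and Zhang (2025) met this problem while handling time-varying constraints, and gave a parameter-free online Frank-Wolfe method with regret $O(T^{3/4}\max_t G_t)$. We determine how far this guarantee can be improved. For *every* sequence of gradient bounds, strong convexity moduli and per-round oracle budgets, we identify the dimension-free minimax regret up to an absolute constant. The lower bound holds for randomized learners that know the three sequences beforehand, and a deterministic method without this knowledge attains it. With one call per round, the best bound that ignores the order of the gradients is $\Theta((\sum_t G_t^{4/3})^{3/4})$, and the $T^{2/3}$ rate for strongly convex losses is optimal. In contrast, if $T$ calls may be distributed freely over the rounds, not knowing the gradient bounds costs a factor of $\Theta(T^{1/8})$. The factor is still $\Theta(\log^{1/4}T)$ when all bounds are $0$ or $1$. We also extend the per-round characterization to time-varying constraints, up to one logarithm in the violation.

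## 1 Introduction

In online convex optimization (OCO), a learner repeatedly picks a point $x_t$ in a convex set $\mathcal K$ of diameter at most $D$ and then sees a convex loss $f_t$. Its performance is measured by

$$\mathrm{Regret}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x).\tag{1}$$

When projecting onto $\mathcal K$ is too costly, online Frank-Wolfe (OFW) uses one call to a linear optimization oracle per round and guarantees $O(GDT^{3/4})$ regret for $G$-Lipschitz losses (Hazan and Kale 2012).

In constrained OCO (COCO), each round also reveals a convex constraint $g_t$. Writing $g_t^+=\max\{0,g_t\}$, the learner must additionally control the cumulative constraint violation (CCV)

$$Q_T=\sum_{t=1}^T g_t^+(x_t).\tag{2}$$

Wang, Wan, and Zhang (2025) run OFW on surrogate losses of the form $f_t+\Phi'(Q_t)g_t^+$, where $\Phi$ is a Lyapunov function. The Lipschitz constants $G_t$ of these surrogates grow unpredictably. They therefore introduce a parameter-free OFW, which doubles a guess of the largest constant and has regret $O(DT^{3/4}\max_tG_t)$.

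This bound charges every round for the largest gradient. With projections, one can instead obtain $O(D(\sum_tG_t^2)^{1/2})$ without prior knowledge, and knowing the whole sequence in advance does not improve the order. Recent oracle lower bounds (Aggarwal 2026; Sinha 2026; Weibel et al. 2026) show that $T^{3/4}$ is optimal when all $G_t$ are equal. They leave open what the optimal regret is for a general sequence, and whether a parameter-free method can reach it.

In this paper, we answer both questions, and also let the curvature and the number of oracle calls vary over time. The minimax regret is, up to constants, the value of a problem in which the adversary distributes a distance budget over intervals of rounds. The key idea for the upper bound is to tune OFW by a scalar recursion that tracks its optimization error. We then convert the trajectory of this recursion into a strategy for the adversary.

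We further consider a budget on the total number of calls, as in Garber and Kretzu (2022, 2024). The learner must now decide when to spend its calls, and parameter-freeness acquires a price.

**Contributions.**

- For every sequence of gradient bounds, curvatures and per-round budgets, we prove a lower bound against all randomized learners and match it with one parameter-free method (Theorems 1 and 2).
- With one call per round, we show that $T^{3/4}\max_tG_t$ can be replaced by the $\ell_{4/3}$ norm of the gradient bounds, and by no smaller symmetric function up to constants. We also obtain the optimal rate for strongly convex losses (Corollary 1).
- Under a total budget, we determine the price of parameter-freeness in terms of the horizon, the budget and the range of the gradient bounds (Theorem 3).
- For COCO, we obtain optimal regret together with a CCV that is optimal up to one logarithm, for arbitrary sequences of parameters (Theorem 4).

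## 2 Related Work

| Source | Losses | Calls | Regret |
|---|---|---|---|
| Wang, Wan, and Zhang (2025) | cvx, varying $G_t$ | 1 per round | $O(DT^{3/4}\max_tG_t)$ |
| Sarkar et al. (2026) | cvx, slowly growing $G_t$ | 1 per round | $\tilde O(DT^{3/4}\max_tG_t)$ |
| Aggarwal (2026); Sinha (2026); Weibel et al. (2026) | cvx, $G_t=G$ | 1 per round | $\Omega(GDT^{3/4})$ |
| Wan and Zhang (2021); Kretzu and Garber (2021) | str-cvx | 1 per round | $O(T^{2/3})$ |
| **Corollary 1** | cvx, monotone $G_t$ | 1 per round | $\Theta(D\lVert\mathbf G\rVert_{4/3})$ |
| **Corollary 1** | str-cvx | 1 per round | $\Theta(GD\min\{T^{3/4},\kappa^{1/3}T^{2/3}\})$ |
| **Theorems 1 and 2** | any $G_t,\alpha_t$ | $b_t$ in round $t$ | $\Theta(\mathcal V(\mathbf G,\boldsymbol\alpha,\mathbf b))$ |
| Aggarwal (2026) | cvx, $G_t=G$ | $N$ in total | $\Theta(GD(\sqrt T+TN^{-1/4}))$ |
| **Theorem 3** | cvx, any announced $G_t$ | $N$ in total | $\Theta(D(\lVert\mathbf G\rVert_2+N^{-1/4}\lVert\mathbf G\rVert_1))$ |

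*Table 1: Dimension-free bounds for convex (cvx) and $\alpha$-strongly convex (str-cvx) losses. Here $\mathbf G=(G_t)_{t\le T}$, $\kappa=G/(\alpha D)$, and $\mathcal V$ is defined in (3).*

### 2.1 Projection-Free Online Convex Optimization

Following Hazan and Kale (2012), Wan and Zhang (2021) and Kretzu and Garber (2021) reach $O(T^{2/3})$ regret for strongly convex losses. For convex losses, Sinha (2026) proves an $\Omega(T^{3/4})$ bound against deterministic learners. Weibel et al. (2026) cover randomized learners with a fixed number of calls per round, and Aggarwal (2026) also covers total budgets.

The last work is the closest to ours. We borrow two ideas from it: feasibility confines a randomized learner to the hull of the oracle replies, and a simplex shared by all stages penalizes reliance on a few new replies. The simplex estimate goes back to Jaggi (2013) and Lan (2013). What we add is the optimal choice of unequal stages, the treatment of curvature, the matching adaptive method, and the lower bound on adaptivity.

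### 2.2 Parameter-Free and Constrained Online Convex Optimization

With projections, Abernethy et al. (2008) analyze the minimax regret for arbitrary sequences of gradient bounds and curvatures. Bartlett, Hazan, and Rakhlin (2007), McMahan and Streeter (2010), and Duchi, Hazan, and Singer (2011) develop adaptive methods. Theorems 1 and 2 are the linear-oracle counterpart of this theory. Our rule of regularizing in proportion to the accumulated error follows de Rooij et al. (2014) and Orabona and Pál (2018). We measure the price of adaptivity by a ratio, as Carmon and Hinder (2024) do in stochastic optimization.

For COCO, the surrogate construction with an exponential Lyapunov function is due to Sinha and Vaze (2024). Garber and Kretzu (2024) obtain a projection-free CCV of $O(T^{7/8})$. Wang, Wan, and Zhang (2025) and Sarkar et al. (2026) reduce it to $\tilde O(T^{3/4})$. For strongly convex losses, the former obtain $O(T^{2/3})$ regret with $O(T^{5/6})$ CCV.

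## 3 Preliminaries

All norms without a subscript are Euclidean.

**Assumption 1.** The set $\mathcal K\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. The learner is given $D$ and a point $x_0\in\mathcal K$. Its only other access to $\mathcal K$ is a fixed oracle that maps a vector $c$ to a minimizer of $\langle c,\cdot\rangle$ over $\mathcal K$.

**Assumption 2.** Each $f_t:\mathbb R^d\to\mathbb R$ is $\alpha_t$-strongly convex, its subgradients at points of $\mathcal K$ have norm at most $G_t$, and $0\le\alpha_tD\le G_t$.

Convex losses correspond to $\alpha_t=0$. The last inequality is mild, since $\alpha_tD\le2G_t$ holds automatically when the diameter equals $D$.

**Definition 1.** A *learner* is a measurable, possibly randomized strategy whose decisions lie in $\mathcal K$ almost surely on every instance satisfying the assumptions. After playing $x_t$, it sees $f_t,G_t,\alpha_t$ and may then call the oracle. Under a *per-round budget* $\mathbf b$, it makes at most $b_t\in\{0,1,\dots\}$ calls between $x_t$ and $x_{t+1}$, and no others. Under a *total budget* $N$, it makes at most $N$ calls overall.

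The minimax regret is the best expected regret that a learner can guarantee over all dimensions, domains, oracles and loss sequences fixed in advance. We call $(\mathbf G,\boldsymbol\alpha,\mathbf b)=(G_t,\alpha_t,b_t)_{t\le T}$ a *profile*. For an interval of rounds $I=[p,q]$, write

$$G(I)=\sum_{t=p}^qG_t,\qquad A(I)=\sum_{t=1}^p\alpha_t,\qquad n(I)=1+\sum_{t=p}^{q-1}b_t.$$

**Definition 2.** A *plan* consists of disjoint intervals $I_1<\dots<I_m$ and weights $a_j\ge0$ such that $\sum_ja_j^2\le D^2$ and $a_j^2\,n(I_j)\le D^2$ for every $j$. The *value* of a profile is

$$\mathcal V(\mathbf G,\boldsymbol\alpha,\mathbf b)=\max_{\text{plans}}\ \sum_{j=1}^m\Big(a_jG(I_j)-a_j^2A(I_j)\Big).\tag{3}$$

We use two standard facts (see Jaggi 2013). Both follow by expanding the quadratic and using the optimality of $y$ or $v$.

**Lemma 1.** Let $F$ be a quadratic whose Hessian is $\Lambda>0$ times the identity, and let $y$ minimize $F$ over $\mathcal K$. Let $x\in\mathcal K$, and let $v$ be the oracle reply to $\nabla F(x)$. Then $\frac\Lambda2\|x-y\|^2\le F(x)-F(y)$, and for all $\sigma\in[0,1]$,

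$$F(x+\sigma(v-x))-F(y)\le(1-\sigma)(F(x)-F(y))+\sigma^2\Lambda D^2/2.$$

## 4 Main Results

We treat per-round budgets first, then total budgets, and finally constraints. The proofs are in the appendix.

### 4.1 Results for Per-Round Budgets

**Lower Bound.** A plan describes an adversary. At the start of $I_j$, it discloses a new component of the comparator, of length proportional to $a_j$. The components are orthogonal, which explains the condition $\sum_ja_j^2\le D^2$. The replies collected during $I_j$ approximate the disclosed target only to accuracy about $D/\sqrt{n(I_j)}$, so the second condition keeps the learner from catching up. The subtracted term is what the comparator pays to earlier curved losses for its hidden component.

**Theorem 1.** Fix a profile and let $N=\sum_tb_t$. For every learner with per-round budget $\mathbf b$, even one that knows the profile in advance, there is an instance satisfying Assumptions 1 and 2, in dimension at most $8(N+1)(T+1)$, on which

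$$\mathbb E[\mathrm{Regret}_T]\ge\tfrac1{16}\,\mathcal V(\mathbf G,\boldsymbol\alpha,\mathbf b).$$

**Matching Upper Bound.** Like Wan and Zhang (2021), we apply Frank-Wolfe steps with line search to a quadratic model of the cumulative loss. We also maintain an estimate $r_t\in[0,1]$ of the optimization error relative to $D$, which sets the curvature of the model:

$$r_t=\min\Big\{1,\ \bar r_{t-1}+\frac{G_t}{D\Lambda_{t-1}}\Big\},\qquad \Lambda_t=\Lambda_{t-1}+\alpha_t+\frac{G_tr_t}{D}.\tag{4}$$

Here $0/0=0$ and $c/0=\infty$ for $c>0$. Given $\nabla_t\in\partial f_t(x_t)$, the model is

$$F_t(x)=F_{t-1}(x)+\langle\nabla_t,x-x_t\rangle+\frac{\Lambda_t-\Lambda_{t-1}}2\|x-x_t\|^2.\tag{5}$$

After $b_t$ oracle calls, the estimate is lowered to

$$\bar r_t=r_t\big/\sqrt{1+b_tr_t^2}.\tag{6}$$

> **Algorithm 1: Self-Tuned Online Frank-Wolfe**
>
> **Input:** $D$ and $x_0$. Set $x_1=x_0$, $F_0\equiv0$ and $\Lambda_0=\bar r_0=0$.
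>
> For $t=1,2,\dots$:
> 1. Play $x_t$ and receive $\nabla_t,G_t,\alpha_t$.
> 2. Compute $r_t,\Lambda_t,F_t$ by (4) and (5), and set $x=x_t$.
> 3. Repeat $b_t$ times: obtain the oracle reply $v$ to $\nabla F_t(x)$, and replace $x$ by a minimizer of $F_t$ on the segment $[x,v]$.
> 4. Set $x_{t+1}=x$ and compute $\bar r_t$ by (6).

The method uses $O(d)$ memory and never restarts. Its line search has a closed form.

**Theorem 2.** Under Assumptions 1 and 2, for every $T$, Algorithm 1 satisfies

$$\mathrm{Regret}_T\le\frac52D\sum_{t=1}^TG_tr_t\le960\,\mathcal V(\mathbf G,\boldsymbol\alpha,\mathbf b).$$

If $\boldsymbol\alpha=\mathbf 0$, the constant $960$ can be replaced by $35$. The bound holds on every run, even if $f_t$ and $b_t$ depend on $x_1,\dots,x_t$. It remains valid with $G_t=\max\{\|\nabla_t\|,\alpha_tD\}$.

**Remark.** By Theorems 1 and 2, the minimax regret of every profile is $\Theta(\mathcal V)$, and advance knowledge of the profile is worth only a constant factor. Recursions (4) and (6) compute this quantity, up to constants, in $O(T)$ operations. For convex losses, $\mathcal V$ equals $D\|\mathbf G\|_1$ when no calls are allowed and tends to the classical $D\|\mathbf G\|_2$ as all $b_t\to\infty$.

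**One Call per Round.** In the setting of Wang, Wan, and Zhang (2025), the value can be made explicit.

**Corollary 1.** Let $b_t=1$ for all $t$.

(i) If $\boldsymbol\alpha=\mathbf 0$, then $\mathcal V\le D\|\mathbf G\|_{4/3}$. If $\mathbf G$ is also monotone, then $\mathcal V\ge\frac25D\|\mathbf G\|_{4/3}$.

(ii) If $G_t=G$ and $\alpha_t=\alpha>0$ for all $t$, and $\kappa=G/(\alpha D)$, then

$$\frac1{12}\le\frac{\mathcal V}{GD\min\{T^{3/4},\ \kappa^{1/3}T^{2/3}\}}\le2.$$

**Remark.** The norm $\|\mathbf G\|_{4/3}$ never exceeds $T^{3/4}\max_tG_t$ and can be smaller by a factor of $T^{3/4}$. Since any sequence can be sorted, every valid regret bound that is symmetric in $G_1,\dots,G_T$ is at least $D\|\mathbf G\|_{4/3}/40$.

The order of the gradients does matter. Let $T=m^2$, with $m$ bounds equal to $1$ and the rest equal to $0$. If the ones come first, then $\mathcal V=\Theta(Dm^{3/4})$. If they are $m$ rounds apart, then $\mathcal V\le2D\sqrt m$: an interval containing at least two ones has weight at most $D/\sqrt m$, and Cauchy–Schwarz handles the other intervals. Algorithm 1 achieves both rates.

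### 4.2 Results for Total Budgets

Consider convex losses and a total budget $N$. Let $\mathcal R_N(\mathbf G)$ be the minimax regret when $\mathbf G$ is announced in advance. For $\rho\in[1,\infty]$, let $\mathcal G_\rho$ be the set of nonzero real sequences with entries in $\{0\}\cup[1,\rho]$. Define the *price of parameter-freeness* by

$$\Pi(T,N,\rho)=\inf_{\text{learner}}\ \sup_{\mathbf G\in\mathcal G_\rho}\ \sup_{\text{instances with bounds }\mathbf G}\ \frac{\mathbb E[\mathrm{Regret}_T]}{\mathcal R_N(\mathbf G)}.$$

The learner in this infimum knows $T,N,\rho$, but learns $G_t$ only after playing $x_t$.

**Theorem 3.** Let $1\le N\le T^2$. With absolute implied constants,

$$\mathcal R_N(\mathbf G)=\Theta\Big(D\|\mathbf G\|_2+\frac{D\|\mathbf G\|_1}{N^{1/4}}\Big)$$

for every $\mathbf G$, and

$$\Pi(T,N,\rho)=\Theta\bigg(\min\Big\{N,\ \frac T{\sqrt N},\ \ln\Big(1+\frac{\rho T}{\sqrt N}\Big)\Big\}^{1/4}\bigg).$$

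**Remark.** For $N=T$, the price is $\Theta(T^{1/8})$ when $\rho=\infty$ and $\Theta(\log^{1/4}T)$ when $\rho=1$. A polynomial price requires an exponentially large range $\rho$. By Theorem 2, tuning the step sizes costs only a constant, so the price comes from deciding when to call the oracle.

### 4.3 Results for Time-Varying Constraints

Suppose that round $t$ also reveals a convex $g_t:\mathbb R^d\to\mathbb R$ and a bound $H_t$ on its subgradient norms over $\mathcal K$. The minimum in (1) is now taken over $\mathcal K^*=\{x\in\mathcal K:g_t(x)\le0\ \forall t\}$. Performance is evaluated when $\mathcal K^*\neq\emptyset$, but decisions must lie in $\mathcal K$ regardless.

**Theorem 4.** Fix a profile and $\mathbf H=(H_t)_{t\le T}$.

(i) Every learner has worst-case expected regret at least $\mathcal V(\mathbf G,\boldsymbol\alpha,\mathbf b)/16$ and worst-case expected CCV at least $\mathcal V(\mathbf H,\mathbf 0,\mathbf b)/8$.

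(ii) Let $C=960$, and choose $\varepsilon,W>0$ with $W\ge\mathcal V(\mathbf H,\mathbf 0,\mathbf b)$. Set $\Phi(z)=\varepsilon(e^{z/(2CW)}-1)$. Run Algorithm 1 on $f_t+\Phi'(Q_t)g_t^+$, with gradient bound $G_t+\Phi'(Q_t)H_t$ and modulus $\alpha_t$. Then

$$\mathrm{Regret}_T\le C\,\mathcal V(\mathbf G,\boldsymbol\alpha,\mathbf b)+\varepsilon,\qquad Q_T\le2CW\ln\Big(2+\frac{2(C+1)D\|\mathbf G\|_1}{\varepsilon}\Big).$$

**Remark.** For constant parameters, strongly convex losses and one call per round, this gives $O(T^{2/3})$ regret and $O(T^{3/4}\log T)$ CCV, and neither exponent can be lowered. Wang, Wan, and Zhang (2025) suggest that improving their $T^{5/6}$ bound may need a more powerful Lyapunov function. With Algorithm 1 as the subroutine, the exponential function from their convex analysis suffices.

## 5 Conclusion and Future Work

We have characterized the minimax regret of projection-free online learning for every profile and attained it with a parameter-free variant of OFW. Under a total budget, we have shown that such adaptivity is in general impossible and determined its price.

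Several questions remain. Our constants are not optimized, and the hard instances use nonsmooth losses in high dimension. Algorithm 1 needs $D$ and observes $\alpha_t$. Theorem 4 additionally needs the number $W$ and leaves a logarithmic gap in the CCV.

## A Theoretical Analysis

We take $D=1$ throughout. This loses no generality: replacing $x,a_j,G_t,H_t,\alpha_t,\Lambda_t$ by $x/D,a_j/D,DG_t,DH_t,D^2\alpha_t,D^2\Lambda_t$ preserves the regret, the CCV, $\mathcal V$ and $r_t$.

### A.1 Proof of Theorem 1

We first describe the domain used in all our lower bounds. Take $a_1,\dots,a_m>0$ with $\sum_ja_j^2\le1$, and a bound $N$ on the total number of calls. Let $M=8(N+1)$, and let $\Delta$ be the probability simplex in $\mathbb R^M$, with vertices $e_1,\dots,e_M$. Define

$$\mathcal K=\frac{a_1}4\Delta\times\dots\times\frac{a_m}4\Delta\times\frac14\Delta.\tag{7}$$

Its squared diameter is $\frac18(\sum_ja_j^2+1)\le\frac14$. The oracle returns the first minimizing vertex in a fixed order, and $x_0$ is a fixed vertex. Write $x=(z_1,\dots,z_m,w)$ and $\bar w=\mathbf 1/(4M)$. For $j\in[m]$ and $s\in[M]$, define

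$$h_{j,s}(x)=\Big(\big\|z_j-\tfrac{a_j}4e_s\big\|^2+\|w-\bar w\|^2\Big)^{1/2}.$$

This function is nonnegative, convex and $1$-Lipschitz. A call is *inside* an interval if it occurs between the first and last decisions of that interval.

**Lemma 2.** Run a learner that makes at most $N$ calls on (7). Let the feedback sequence be drawn from a finite set of valid sequences, independently of the learner's random seed. Fix an interval $I$ and $j\in[m]$. Let $s$ be uniform on $[M]$ and independent of the pair consisting of the seed and the feedback before $I$. Let $k-1$ be the possibly random number of calls inside $I$. With probability at least $7/8$,

$$h_{j,s}(x_t)\ge\tfrac17\min\{a_j,k^{-1/2}\}\qquad\text{for all }t\in I.$$

Take an optimal plan, discard its zero weights, and form (7). Draw $s_1,\dots,s_m$ independently and uniformly from $[M]$, and set

$$u=\big(\tfrac{a_1}4e_{s_1},\dots,\tfrac{a_m}4e_{s_m},\bar w\big)\in\mathcal K.\tag{8}$$

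Obtain $c_t$ from $u$ by setting to zero every block $j$ with $\min I_j>t$. Define

$$f_t(x)=\frac{G_t}2\sum_j\mathbb 1[t\in I_j]\,h_{j,s_j}(x)+\frac{\alpha_t}2\|x-c_t\|^2.$$

For $x\in\mathcal K$, we have $\|x-c_t\|^2\le\frac18(\sum_ja_j^2+1)\le\frac14$. The subgradients on $\mathcal K$ thus have norm at most $(G_t+\alpha_t)/2\le G_t$, and Assumption 2 holds.

The losses before $I_j$ depend only on $s_1,\dots,s_{j-1}$, so Lemma 2 applies to $I_j$. Since $k\le n(I_j)\le a_j^{-2}$, it gives

$$\mathbb E[h_{j,s_j}(x_t)]\ge a_j/8\qquad(t\in I_j).\tag{9}$$

All terms in the losses are nonnegative. Hence the learner's expected total loss is at least $\frac1{16}\sum_ja_jG(I_j)$. Since $h_{j,s_j}(u)=0$, the comparator pays

$$\sum_tf_t(u)=\sum_t\frac{\alpha_t}2\sum_{j:\min I_j>t}\frac{a_j^2}{16}\le\frac1{32}\sum_ja_j^2A(I_j).$$

The expected regret is therefore at least $\mathcal V/16$. By averaging, the same bound holds for some fixed $s_1,\dots,s_m$. The dimension is $M(m+1)\le8(N+1)(T+1)$. ∎

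### A.2 Proof of Theorem 2

Initial rounds with $G_t=0$ contribute no positive regret and leave $F_t,\Lambda_t,\bar r_t$ equal to zero. Deleting them cannot increase $\mathcal V$, so we assume $G_1>0$. Then $r_1=1$ and $\Lambda_t>0$ for $t\ge1$.

Let $U=\sum_{t=1}^TG_tr_t$ and $F_t^*=\min_{\mathcal K}F_t$. The next lemma shows that $r_t$ controls the change in the model's minimum.

**Lemma 3.** For every $t\ge1$, we have $F_{t-1}^*-F_t^*\le2G_tr_t$.

Summing gives $-F_T^*\le2U$. For any $u\in\mathcal K$, strong convexity together with (4) and (5) yields

$$\begin{aligned}\sum_t\big(f_t(x_t)-f_t(u)\big)&\le-\sum_t\Big(\langle\nabla_t,u-x_t\rangle+\frac{\alpha_t}2\|u-x_t\|^2\Big)\\&=-F_T(u)+\sum_t\frac{G_tr_t}2\|u-x_t\|^2\le\frac52U.\end{aligned}$$

To compare $U$ with $\mathcal V$, we extract intervals and weights from the trajectory of $r_t$.

**Lemma 4.** There are disjoint intervals $I_j$ and weights $a_j\ge0$ with $a_j^2n(I_j)\le1$ such that

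$$\sum_ja_jG(I_j)\ge\frac U2,\qquad\sum_ja_j^2\le48,\qquad\sum_ja_j^2A(I_j)\le24U.$$

For $0\le\theta\le1/7$, the weights $\theta a_j$ form a plan, so $\mathcal V\ge\theta U/2-24\theta^2U$. Choosing $\theta=1/96$ gives $U\le384\mathcal V$. If $\boldsymbol\alpha=\mathbf 0$, the subtracted term is absent, and $\theta=1/7$ gives $U\le14\mathcal V$.

The argument is deterministic and uses the gradient bounds only through $\|\nabla_t\|\le G_t$ and $\alpha_t\le G_t$. This proves the remaining claims. ∎

### A.3 Proof of Corollary 1

Here $n(I)=|I|$.

**Part (i).** Every plan satisfies $\sum_j|I_j|a_j^4\le\sum_ja_j^2\le1$. Hölder's inequality then gives $\sum_j\sum_{t\in I_j}a_jG_t\le\|\mathbf G\|_{4/3}$.

Now let $\mathbf G\ne\mathbf 0$ be monotone, and put $\xi_t=(G_t/\|\mathbf G\|_{4/3})^{1/3}$. Then $\sum_t\xi_t^4=1$ and $\sum_t\xi_tG_t=\|\mathbf G\|_{4/3}$. For $k\ge1$, the set $J_k=\{t:2^{-k}<\xi_t\le2^{1-k}\}$ is empty or an interval. Cut it into at most $4^{-k}|J_k|+1$ intervals of length at most $4^k$, and give each the weight $2^{-k}$. Then $a_j^2|I_j|\le1$, and

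$$\sum_ja_j^2\le\sum_{k\ge1}\big(16^{-k}|J_k|+4^{-k}\big)\le\frac43,\qquad\sum_ja_jG(I_j)\ge\frac12\|\mathbf G\|_{4/3}.$$

Multiplying the weights by $4/5$ produces the required plan.

**Part (ii).** By homogeneity, take $G=1$ and $\alpha=1/\kappa\le1$. Dropping the subtracted terms in (3) and using part (i) gives $\mathcal V\le T^{3/4}$.

For the other upper bound, consider an interval $I$ of a plan, with first round $p$ and weight $a$. Since $a^2|I|\le1$, it contributes at most $\sum_{t\in I}(a-pa^4/\kappa)$. Each summand is at most $a\le|I|^{-1/2}$, and is positive only if $a<(\kappa/p)^{1/3}$. As $t\le p+|I|$ and $\kappa\ge1$, each summand is at most

$$\big(\kappa/\max\{p,|I|\}\big)^{1/3}\le(2\kappa/t)^{1/3}.$$

Summing over $t$ gives $\mathcal V\le2\kappa^{1/3}T^{2/3}$.

For the lower bound, let $n=\lceil\max\{\sqrt T,(T/\kappa)^{2/3}\}\rceil\le T$. Partition the rounds into at most $2T/n$ intervals of length at most $n$, each with weight $1/(4\sqrt n)$. Then $\sum_ja_j^2\le T/(8n^2)\le1$, so this is a plan. Since $n^{3/2}\ge T/\kappa$,

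$$\mathcal V\ge\frac T{4\sqrt n}-\frac{T^2}{8\kappa n^2}\ge\frac T{8\sqrt n}\ge\frac{\min\{T^{3/4},\kappa^{1/3}T^{2/3}\}}{8\sqrt2}.\qquad∎$$

### A.4 Proof of Theorem 3

The case $\mathbf G=\mathbf 0$ is trivial. Otherwise, write

$$S=\|\mathbf G\|_1,\quad B(\mathbf G)=\|\mathbf G\|_2+\frac S{N^{1/4}},\quad\tau=\frac T{\sqrt N},\quad L_*=\min\{N,\tau,\ln(1+\rho\tau)\}.$$

Note that $L_*\ge\ln2$. For the upper bounds, we run Algorithm 1 with rounded fractional budgets.

**Lemma 5.** Let $\beta_t\ge0$, with $\beta_t>0$ whenever $G_t>0$. Set $b_t=\lfloor\sum_{i\le t}\beta_i\rfloor-\lfloor\sum_{i<t}\beta_i\rfloor$. Then $\sum_tb_t\le\sum_t\beta_t$ and

$$\mathcal V(\mathbf G,\mathbf 0,\mathbf b)\le\|\mathbf G\|_2+E,\qquad\text{where }E=\Big(\sum_{t:G_t>0}G_t^{4/3}\beta_t^{-1/3}\Big)^{3/4}.$$

For the lower bounds, we use (7) with all $a_j=m^{-1/2}$. A *phase* consists of intervals $I_1<\dots<I_m$ and fresh independent uniform indices $s_1,\dots,s_m$, with loss $\frac{G_t}2h_{j,s_j}$ on $I_j$. Its comparator (8) has zero loss throughout the phase. Rounds belonging to no interval have zero loss.

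**Lemma 6.** Suppose that every interval of a phase has $G(I_j)\ge\mu/m$, and that the expected total number of calls inside these intervals is at most $m^2$. Then the learner's expected loss in the phase is at least $\mu/(60\sqrt m)$.

**Announced gradient bounds.** The choice $\beta_t=NG_t/S$ respects the budget and gives $E=SN^{-1/4}$. By Theorem 2, $\mathcal R_N(\mathbf G)\le35B(\mathbf G)$.

Conversely, no call lies inside a singleton interval. The construction of Section A.1, with singletons and weights $G_t/\|\mathbf G\|_2$, therefore gives $\mathcal R_N(\mathbf G)\ge\|\mathbf G\|_2/16$.

Next, let $m=\lceil\sqrt N\rceil\le2\sqrt N$, and call round $t$ *heavy* if $G_t>S/(4m)$. The sum of $G_t$ over heavy rounds is at most $4m\|\mathbf G\|_2^2/S$. If this sum exceeds $S/2$, then $\|\mathbf G\|_2\ge S/\sqrt{8m}$, and the preceding bound is already $\Omega(B(\mathbf G))$.

Otherwise, scan the rounds and close an interval whenever the sum of $G_t$ over its non-heavy rounds reaches $S/(4m)$. Each interval uses less than $S/(2m)$ out of a total of at least $S/2$, so at least $m$ intervals are closed. Use the first $m$ as a phase. Lemma 6 with $\mu=S/4$ gives $\mathcal R_N(\mathbf G)\ge S/(240\sqrt m)$. Hence $\mathcal R_N(\mathbf G)=\Theta(B(\mathbf G))$.

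**Upper bound on the price.** We give one strategy for each term of $L_*$. The learner uses the one for the smallest term.

1. Always playing $x_0$ has regret at most $S\le N^{1/4}B(\mathbf G)$.

2. With $\beta_t=N/T$, interpolation of norms gives
$$E=(T/N)^{1/4}\|\mathbf G\|_{4/3}\le(T/N)^{1/4}\sqrt{S\|\mathbf G\|_2}\le\tau^{1/4}B(\mathbf G).$$

3. If $\rho<\infty$, let $\ell=\ln(1+\rho\tau)$, $S_t=\sum_{i\le t}G_i$ and $\beta_t=NG_t/(\ell(\sqrt N+S_t))$. The budget is respected because
$$\sum_t\frac{G_t}{\sqrt N+S_t}\le\ln\Big(1+\frac S{\sqrt N}\Big)\le\ell.$$
Nonzero bounds are at least $1$, so $S\le\|\mathbf G\|_2^2$. Therefore
$$E^4\le\ell\Big(\frac{S^3}{\sqrt N}+\frac{S^4}N\Big)\le2\ell\,B(\mathbf G)^4.$$

Both schedules can be computed online. Theorem 2 and Lemma 5 now give $\Pi=O(L_*^{1/4})$.

**Lower bound on the price.** By definition $\Pi\ge1$, so we may assume $L_*\ge10$. Set $L=\lfloor L_*/10\rfloor$ and $m=\lceil\sqrt{N/L}\rceil\le2\sqrt{N/L}$. Let $n$ be the smallest multiple of $m$ that is at least $\sqrt N$, so that $n\le3\sqrt N$. Since $10L\le1+2\ln\max\{\rho,\tau\}$, we have $\max\{\rho,\tau\}\ge32^L$.

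On the same domain (7), we place $L$ consecutive phases, each split into $m$ equal intervals.

- If $\rho\ge32^L$, phase $i$ has length $n$ and $G_t=32^{i-1}$. The total length is at most $3L\sqrt N\le T$.
- Otherwise $\tau\ge32^L$, and phase $i$ has length $32^{i-1}n$ and $G_t=1$. The total length is at most $6\cdot32^{L-1}\sqrt N\le T$.

Any remaining rounds have $G_t=0$. In both cases, the bounds in phase $i$ sum to $\mu_i=32^{i-1}n$.

Fix a learner. For some phase $i$, the expected number of calls inside its intervals is at most $N/L\le m^2$. Replace all losses and bounds after this phase by zero, and call the resulting sequence of bounds $\mathbf G\in\mathcal G_\rho$. The learner is not told $\mathbf G$, so its behavior through phase $i$ is unchanged. By Lemma 6 and nonnegativity of the losses, its expected total loss is at least $\mu_i/(60\sqrt m)$.

The comparator $u$ of phase $i$ satisfies $h_{j,s}(u)\le\sqrt2/(4\sqrt m)$ for all $j,s$. It pays nothing in phase $i$, and at most $\frac{\sqrt2}{8\sqrt m}\cdot\frac{\mu_i}{31}$ in all earlier phases together. Thus

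$$\mathbb E[\mathrm{Regret}_T]\ge\Big(\frac1{60}-\frac{\sqrt2}{248}\Big)\frac{\mu_i}{\sqrt m}\ge\frac{\mu_i}{100\sqrt2}\Big(\frac LN\Big)^{1/4}.$$

By averaging, this holds for some fixed choice of the random indices.

Finally, $\|\mathbf G\|_1\le2\mu_i$ and $\max_tG_t\le\mu_i/\sqrt N$. Hence $\|\mathbf G\|_2^2\le2\mu_i^2/\sqrt N$ and $B(\mathbf G)\le4\mu_iN^{-1/4}$. Dividing by $\mathcal R_N(\mathbf G)\le35B(\mathbf G)$ gives $\Pi=\Omega(L^{1/4})=\Omega(L_*^{1/4})$. ∎

### A.5 Proof of Theorem 4

**Part (i).** The regret bound is Theorem 1 with $g_t\equiv0$. For the CCV, build (7) from an optimal plan for $(\mathbf H,\mathbf 0,\mathbf b)$. Take $f_t(x)=\frac{\alpha_t}2\|x-x_0\|^2$. Let $g_t=H_th_{j,s_j}$ on $I_j$ and $g_t\equiv0$ elsewhere, with independent uniform $s_j$. The point (8) lies in $\mathcal K^*$. Lemma 2 again gives (9), so $\mathbb E[Q_T]\ge\mathcal V(\mathbf H,\mathbf 0,\mathbf b)/8$.

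**Part (ii).** We follow the decomposition of Sinha and Vaze (2024). Convexity gives $\Phi(Q_t)-\Phi(Q_{t-1})\le\Phi'(Q_t)g_t^+(x_t)$, and $g_t^+$ vanishes on $\mathcal K^*$. Hence the surrogate regret is at least $\mathrm{Regret}_T+\Phi(Q_T)$.

The surrogate gradient bounds are at most $G_t+\Phi'(Q_T)H_t$. The set of plans depends only on $\mathbf b$, so (3) shows that the surrogate profile has value at most $\mathcal V(\mathbf G,\boldsymbol\alpha,\mathbf b)+\Phi'(Q_T)W$. Applying Theorem 2 and substituting $\Phi$ yields

$$\mathrm{Regret}_T+\frac\varepsilon2e^{Q_T/(2CW)}\le C\,\mathcal V(\mathbf G,\boldsymbol\alpha,\mathbf b)+\varepsilon.$$

This gives the regret bound. The CCV bound follows from $\mathrm{Regret}_T\ge-\|\mathbf G\|_1$ and $\mathcal V(\mathbf G,\boldsymbol\alpha,\mathbf b)\le\|\mathbf G\|_1$. ∎

## B Supporting Lemmas

### B.1 Proof of Lemma 2

We first repeat the hull argument of Aggarwal (2026). For each set $P$ of vertices containing $x_0$, consider the domain $\mathrm{conv}(P)$ with the oracle that returns the first minimizer in $P$. Every feedback sequence valid for $\mathcal K$ is valid for this smaller domain. There are finitely many sets and sequences, so for almost every seed the learner is feasible on all these instances.

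Fix such a seed, and let $P$ consist of $x_0$ and the replies received before $x_t$ in the run on $\mathcal K$. Each of these replies is also the first minimizer of its query within $P$. The run on $\mathrm{conv}(P)$ is therefore identical through the choice of $x_t$, which forces $x_t\in\mathrm{conv}(P)$.

Call $x_0$ and the replies received before the first decision of $I$ *old*. There are at most $N+1$ old vertices, and they are independent of $s$. With probability at least $1-(N+1)/M=7/8$, none has its $j$-th block equal to $\frac{a_j}4e_s$. We work on this event.

For $t\in I$, write $x_t=(z_1,\dots,z_m,w)$ as a convex combination of old vertices and at most $k-1$ new ones. Let $\omega$ be the total weight of the new ones. Coordinate $s$ of $z_j$ is at most $\omega a_j/4$, so

$$\big\|z_j-\tfrac{a_j}4e_s\big\|\ge(1-\omega)a_j/4.$$

Some set of $k$ coordinates of $w$ has sum at least $\omega/4$. The same coordinates of $\bar w$ sum to $k/(4M)\le1/32$. By Cauchy–Schwarz,

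$$\|w-\bar w\|\ge\frac{\max\{0,\omega-1/8\}}{4\sqrt k}.$$

The two norms thus sum to at least $\frac7{32}\min\{a_j,k^{-1/2}\}$. The value $h_{j,s}(x_t)$ is at least their sum divided by $\sqrt2$, and $7/(32\sqrt2)>1/7$. ∎

### B.2 Proof of Lemma 3

Let $y_t$ minimize $F_t$ over $\mathcal K$. For $x\in\mathcal K$, define

$$\epsilon_t(x)=\sqrt{\frac{F_t(x)-F_t^*}{2\Lambda_t}}.$$

Lemma 1 gives $\|x-y_t\|\le2\epsilon_t(x)$. Evaluating (5) at $y_t$ and using the diameter bound, we get

$$F_{t-1}^*-F_t^*\le G_t\|x_t-y_t\|\le2G_t\min\{1,\epsilon_t(x_t)\}.\tag{10}$$

It suffices to prove by induction that

$$\min\{1,\epsilon_t(x_t)\}\le r_t\qquad\text{and}\qquad\min\{1,\epsilon_t(x_{t+1})\}\le\bar r_t.\tag{11}$$

The first inequality holds at $t=1$ because $r_1=1$.

*Oracle calls.* Suppose one call changes the error from $\epsilon$ to $\epsilon'$. By Lemma 1 and the line search,

$$\epsilon'^2\le(1-\sigma)\epsilon^2+\sigma^2/4\qquad\text{for all }\sigma\in[0,1].$$

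If $\epsilon^2\le1/2$, the choice $\sigma=2\epsilon^2$ gives $\epsilon'^2\le\epsilon^2-\epsilon^4\le\epsilon^2/(1+\epsilon^2)$. Otherwise, $\sigma=1$ gives $\epsilon'^2\le1/4$. In both cases $\epsilon'\le\phi(\min\{1,\epsilon\})$, where $\phi(r)=r/\sqrt{1+r^2}$. The map $\phi$ is increasing, and its $b$-fold iterate is $r/\sqrt{1+br^2}$. Hence the first inequality in (11) implies the second.

*A new loss.* For $t\ge2$, put $\epsilon=\epsilon_t(x_t)$ and $\epsilon_-=\epsilon_{t-1}(x_t)$. Since $F_t(x_t)=F_{t-1}(x_t)$, inequality (10) gives $\Lambda_t\epsilon^2\le\Lambda_{t-1}\epsilon_-^2+G_t\epsilon$. Using $\Lambda_t\ge\Lambda_{t-1}$, we get $\epsilon^2\le\epsilon_-^2+G_t\epsilon/\Lambda_{t-1}$, and therefore

$$\epsilon\le\epsilon_-+G_t/\Lambda_{t-1}.$$

By (4), the second inequality in (11) at $t-1$ implies the first at $t$. ∎

### B.3 Proof of Lemma 4

We first bound a weighted total variation of the sequence $r_1^2,\bar r_1^2,r_2^2,\bar r_2^2,\dots$. For this proof only, reset $\bar r_T=0$ and put $r_{T+1}=0$. Define the rises and drops

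$$\delta_t^\uparrow=r_t^2-\bar r_{t-1}^2\ge0,\qquad\delta_t^\downarrow=r_t^2-\bar r_t^2\ge0.$$

For $t<T$, equation (6) gives

$$\delta_t^\downarrow=b_tr_t^2\bar r_t^2.\tag{12}$$

For $t\le T$, equation (4) gives $\Lambda_{t-1}\delta_t^\uparrow\le2r_t\Lambda_{t-1}(r_t-\bar r_{t-1})\le2G_tr_t$. Also, $\Lambda_t-\Lambda_{t-1}\le2G_t$ because $\alpha_t\le G_t$ and $r_t\le1$. Summation by parts yields

$$\sum_{t=1}^T\Lambda_t\delta_t^\downarrow=\sum_{t=1}^T\Big(\Lambda_{t-1}\delta_t^\uparrow+(\Lambda_t-\Lambda_{t-1})r_t^2\Big)\le4U.$$

Since $\delta_{T+1}^\uparrow=0$, it follows that

$$\sum_{t=1}^T\Lambda_t\big(\delta_t^\downarrow+\delta_{t+1}^\uparrow\big)\le6U.\tag{13}$$

Next, let $t_0$ be the first round with $\sum_{t\le t_0}G_tr_t\ge U/2$. Partition $[t_0,T]$ from left to right, making each interval $I$ as long as possible subject to

$$n(I)\max_{t\in I}r_t^2\le1.$$

Singletons satisfy this condition, so the partition exists. Set $a_j=\max_{t\in I_j}r_t$. Then $a_j^2n(I_j)\le1$ and $\sum_ja_jG(I_j)\ge\sum_{t\ge t_0}G_tr_t\ge U/2$.

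We claim that every $I_j=[p,q]$ satisfies

$$a_j^2\le4\sum_{t=p}^q\big(\delta_t^\downarrow+\delta_{t+1}^\uparrow\big).\tag{14}$$

The sum is the total variation of the list $r_p^2,\bar r_p^2,\dots,r_q^2,\bar r_q^2,r_{q+1}^2$. If $q=T$, the list contains $a_j^2$ and ends at $0$, so (14) holds.

If $q<T$, let $a=\max\{a_j,r_{q+1}\}\le1$ and $b=\sum_{t=p}^qb_t$. The interval could not be extended, so $(1+b)a^2>1$. This forces $b\ge1$, and hence $ba^2>1/2$. If some entry of the list is at most $\frac34a^2$, its variation is at least $a^2/4$. Otherwise, (12) gives

$$\sum_{t=p}^q\delta_t^\downarrow\ge\frac9{16}ba^4\ge\frac9{32}a^2.$$

Either case proves (14).

Since $\Lambda_t$ is nondecreasing, (13) and (14) imply $\sum_j\Lambda_{\min I_j}a_j^2\le24U$. By (4) and the choice of $t_0$, we have $\Lambda_{\min I_j}\ge A(I_j)+U/2$. As $U>0$, both $\sum_ja_j^2A(I_j)\le24U$ and $\sum_ja_j^2\le48$ follow. ∎

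### B.4 Proof of Lemma 5

The bound on $\sum_tb_t$ follows by telescoping. Fix a plan, and let $I_j^-$ be $I_j$ without its last round. The last rounds contribute $\sum_ja_jG_{\max I_j}\le\|\mathbf G\|_2$ by Cauchy–Schwarz.

The rounding rule gives $\sum_{t\in I_j^-}\beta_t\le n(I_j)$. Therefore

$$\sum_j\sum_{t\in I_j^-}\beta_ta_j^4\le\sum_ja_j^2\le1.$$

Hölder's inequality, applied to the products $(\beta_t^{1/4}a_j)(\beta_t^{-1/4}G_t)$ over rounds with $G_t>0$, now gives $\sum_j\sum_{t\in I_j^-}a_jG_t\le E$. ∎

### B.5 Proof of Lemma 6

Let $k_j-1$ be the number of calls inside $I_j$. Since $\mathbb E\sum_j(k_j-1)\le m^2$, the expected number of indices with $k_j>2m$ is at most $m/2$. The expected number for which the conclusion of Lemma 2 fails is at most $m/8$.

In expectation, at least $3m/8$ intervals remain. On each of them, the learner loses at least $\frac\mu{2m}\cdot\frac1{7\sqrt{2m}}$. All other losses are nonnegative, so the expected total is at least

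$$\frac{3\mu}{112\sqrt{2m}}\ge\frac\mu{60\sqrt m}.\qquad∎$$
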